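\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\eps}{\varepsilon}
\newcommand{\X}{\mathsf{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dX}{d_{\X}}
\newcommand{\lfs}{\mathrm{lfs}}
\newcommand{\homo}{\mathsf{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A Direct Proof of Parameter-free Homology Inference\\ for Data on Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dey, Dong, and Wang showed that their algorithm {\sc LeanTopo} computes the Betti numbers of a smooth compact manifold without boundary in $\R^k$, given its dimension $s\ge 1$ and a noise-free sample that is $\eps$-dense with respect to the local feature size, for small enough $\eps$. We give a simpler proof of this theorem, for the same algorithm with the same constants. The threshold on $\eps$ depends only on $s$. The proof iterates one continuous map to retract a neighborhood onto the manifold with small displacement. Two straight-line homotopies then identify the homology of the manifold with the group that the algorithm computes. No gradient flow, critical point theory, nerve lemma, or interleaving of offsets is needed. The argument also covers the linear-size version of the algorithm's lean set, with no change in the constants.
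\end{abstract}

\section{Introduction}

Most guarantees for recovering homology from a point sample ask the user for a scale at which to build a complex. If the sampling density follows the local feature size~\cite{AB}, a single scale that works everywhere may not exist. Dey, Dong, and Wang~\cite{DDW} removed this parameter for samples of a smooth compact manifold $\X$ of known dimension. Their algorithm {\sc LeanTopo} collects the midpoints of certain chords into a \emph{lean set} $L$, and uses the distance to $L$ as a local unit of length. It thins the sample in this unit, builds two nested Rips-like complexes, and reports the rank of the map between their homology groups. Their main theorem~\cite[Theorem~3.10]{DDW} says that this rank is the Betti number of $\X$ once the sample is dense enough.

The original proof reaches the complexes through several intermediate spaces. It introduces a scaled distance to $\X$ and shows that it increases along Lieutier's flow~\cite{Lieutier}. It then applies Grove's isotopy lemma~\cite{Grove} to the sublevel sets and interleaves these sets with unions of balls. Following Chazal and Oudot~\cite{CO}, it passes to nerves by a persistent nerve lemma, and finally interleaves the nerves with the Rips-like complexes. Cavanna and Sheehy~\cite{CS} later developed a general theory of samples that are adaptive to a landmark set. Their route, through a smoothed Riemannian metric, also relies on critical point theory, interleavings, and nerves. We know of no proof of the theorem for {\sc LeanTopo} other than the original one.

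In this paper we compare the complexes with $\X$ directly. Consider a point that is much closer to $\X$ than to $L$. It sees all of its closest points on $\X$ within an acute angle, since a wider angle would put a point of $L$ nearby. Hence a small step toward one closest point is a step toward all of them. Repeating such steps gives a retraction $r$ onto $\X$ that moves each point by at most $\frac72$ times its distance to $\X$. The simplices built by the algorithm lie in the domain of $r$, so both complexes map to $\X$. A partition of unity maps $\X$ back. Because $r$ moves points so little, the two round trips can be undone along straight lines, and the theorem follows.

The tools have precedents. Patching directions by a partition of unity is standard for distance functions~\cite{Grove}. Kim et al.~\cite[Theorem~12]{Kim} retract offsets of constant radius onto sets of positive $\mu$-reach, and retraction by geometrically shrinking corrections goes back to Michael's work on paraconvex sets~\cite{Michael}. Under a global reach bound, Adams and Mirth~\cite{AM} map a Rips thickening to the underlying set by averaging and projecting; see also~\cite{OW}. Explicit maps in both directions are likewise used by Komendarczyk~\cite{Kom}, at a fixed scale. Our contribution is to see that a displacement bound lets this direct approach work at the variable scale of the lean set, where the closest point need not be unique.

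Section~\ref{sec:sparse} proves the estimates on the lean set that we need. They follow the geometric ideas of~\cite{DDW}, in shortened form. Section~\ref{sec:homology} contains the new argument, and the appendix analyzes the tangent estimator. No result of~\cite{DDW} is assumed. Beyond textbook facts, the only result that we quote is Federer's theorem on tangent balls.

\section{Sparsification}
\label{sec:sparse}

Let $\X\subset\R^k$ be a smooth compact manifold without boundary, of dimension $s\ge1$. Its tangent and normal spaces at $p$, viewed as linear subspaces, are $T_p$ and $N_p$.

\paragraph*{Distance function, feature size, and sample density.}
Write $d(x,A)$ for the distance from $x$ to a set $A$, with $d(x,\emptyset)=\infty$. Put $\dX(x)=d(x,\X)$, and let $\Pi(x)$ be the set of points of $\X$ at distance $\dX(x)$ from $x$. If $a\in\Pi(x)$, then $x-a\in N_a$. The \emph{medial axis} is the closure of $\{x: |\Pi(x)|\ge2\}$, and the \emph{local feature size} $\lfs(p)$ is the distance from $p\in\X$ to the medial axis. This function is finite, positive, and $1$-Lipschitz.

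Federer~\cite[Theorem~4.8(12)]{Federer} proved that $\Pi(p+tn)=\{p\}$ whenever $n\in N_p$ is a unit vector and $0<t<\lfs(p)$. Expanding $\|y-p-tn\|^2\ge t^2$ and letting $t\to\lfs(p)$ gives
\begin{equation}
d(y-p,\,T_p)\le \frac{\|y-p\|^2}{2\,\lfs(p)}\qquad\text{for all } p,y\in\X .
\label{eq:federer}
\end{equation}

\begin{assumption}
\label{assume}
The finite set $P\subset\X$ is $\eps$-dense with respect to $\lfs$, that is, $d(x,P)\le\eps\,\lfs(x)$ for all $x\in\X$. The number $\nu:=s(5/4)^s\eps$ is at most a sufficiently small absolute constant $\nu_0$.
\end{assumption}

This assumption is in force throughout Section~\ref{sec:sparse} and the appendix. Note that $\eps\le\nu$. Every constant hidden by $O(\cdot)$ is absolute. The constants used by the algorithm are
\[
\beta=\frac{\pi}{5},\qquad c_\beta=\frac13\tan\frac\beta2>0.108,\qquad
\rho=\frac1{26}\cdot\frac{\cos2\beta}{1+\cos2\beta}=\frac{\sqrt5-2}{26}<\frac1{108}.
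\]

The algorithm estimates $T_p$ at each $p\in P$ greedily. For $i=1,\dots,s$, it takes for $p_i$ a point of $P\setminus\{p\}$ closest to $p$, subject to the condition that $p_i-p$ makes an angle of at least $\frac\pi2-\beta$ with the span of $p_1-p,\dots,p_{i-1}-p$. There is no condition when $i=1$. The estimate $\tilde T_p$ is the span of $p_1-p,\dots,p_s-p$.

The angle $\angle(A,B)$ between two $s$-dimensional subspaces is the largest angle that a vector of one makes with the other. It is symmetric, and $|\angle(w,A)-\angle(w,B)|\le\angle(A,B)$ for every vector $w\neq0$. The following estimate is proved in the appendix.

\begin{lemma}
\label{lem:tangent}
For every $p\in P$ the points $p_1,\dots,p_s$ exist. Moreover, $\angle(\tilde T_p,T_a)=O(\nu)$ for every $a\in\X$ with $\|a-p\|\le\eps\,\lfs(a)$, and in particular for $a=p$.
\end{lemma}

\subsection{Lean set}

\begin{definition}[\cite{DDW}]
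Two distinct points $p,q\in P$ form a \emph{good pair} if
\begin{enumerate}
\item $q-p$ makes an angle of at least $\beta$ with both $\tilde T_p$ and $\tilde T_q$, and
\item the ball of radius $c_\beta\|p-q\|$ around $\frac{p+q}2$ misses $P$.
\end{enumerate}
The \emph{lean set} $L$ consists of the midpoints of the good pairs, and $f(x)=d(x,L)$ is the \emph{lean feature size}.
\end{definition}

In~\cite{DDW} the first condition is phrased, equivalently, in terms of the orthogonal complements of $\tilde T_p$ and $\tilde T_q$. We need one upper bound and one lower bound on $f$.

\begin{proposition}
\label{prop:upper}
If $x\notin\X$ and some $a,b\in\Pi(x)$ satisfy $\ip{a-x}{b-x}\le\frac3{10}\dX(x)^2$, then $f(x)\le\dX(x)$.
\end{proposition}

\begin{proof}
Scale so that $\dX(x)=1$, and let $2\phi=\angle axb$. Since $\cos2\phi\le0.3$ and $\cos2\beta>0.309$, the angle $\phi$ exceeds $\beta$ by at least a positive absolute constant. Also $\|a-b\|=2\sin\phi>1$. The point $x$ is on the medial axis, so $\lfs(a),\lfs(b)\le1$. Choose $p,q\in P$ with $\|p-a\|\le\eps\,\lfs(a)\le\eps$ and $\|q-b\|\le\eps\,\lfs(b)\le\eps$. We claim that $p,q$ is a good pair.

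The isosceles triangle $axb$ has base angles $\frac\pi2-\phi$, and its legs are normal to $\X$ at $a$ and $b$. Thus $b-a$ makes an angle of at least $\phi$ with $T_a$ and with $T_b$. Replacing $b-a$ by $q-p$, and $T_a,T_b$ by $\tilde T_p,\tilde T_q$, changes these angles by $O(\nu)$, by Lemma~\ref{lem:tangent}. They therefore remain at least $\beta$.

The midpoint of $ab$ is at distance $\cos\phi$ from $x$. Its distance to $\X$ is thus at least
\[
1-\cos\phi=\tfrac12\tan\tfrac\phi2\cdot\|a-b\|\ge\tfrac32c_\beta\|a-b\|.
\]
The midpoint $z$ of $pq$ is within $\eps$ of it, so
\[
\dX(z)\ge\tfrac32c_\beta\|a-b\|-\eps>c_\beta(\|a-b\|+2\eps)\ge c_\beta\|p-q\|.
\]
Hence $z\in L$, and $f(x)\le\|x-z\|\le\cos\beta+\eps\le1$.
\end{proof}

\begin{proposition}
\label{prop:lower}
Every $p\in P$ satisfies $\lfs(p)\le15f(p)$.
\end{proposition}

\begin{proof}
Let $z$ be the midpoint of a good pair $p',q'$, and let $h=\|p'-q'\|$. By Lemma~\ref{lem:tangent}, the angle between $q'-p'$ and $T_{p'}$ is at least $\beta-O(\nu)\ge\frac\pi6$. So \eqref{eq:federer} gives $\frac h2\le\frac{h^2}{2\,\lfs(p')}$, that is, $\lfs(p')\le h$. The empty ball gives $h\le\|p-z\|/c_\beta$. Therefore
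\[
\lfs(p)\le\lfs(p')+\tfrac h2+\|p-z\|\le\Bigl(\frac{3}{2c_\beta}+1\Bigr)\|p-z\|\le15\|p-z\|.\qedhere
\]
\end{proof}

\subsection{Computations for sparsification}

Suppose that $L\ne\emptyset$; this is verified in the proof of Theorem~\ref{thm:main}. The procedure {\sc Lean} of~\cite{DDW} builds a subset $Q\subseteq P$ by repeating the following step until no point of $P$ remains. Select a remaining point $q$ with the largest value of $f$, add it to $Q$, and remove all points within distance $\rho f(q)$ of $q$.

\begin{proposition}
\label{prop:cover}
For every $x\in\X$ there is a point $q\in Q$ with $\|x-q\|<\frac65\rho f(q)$.
\end{proposition}

\begin{proof}
Take $p\in P$ with $\|x-p\|\le\eps\,\lfs(x)$. Then $0<\lfs(x)\le2\,\lfs(p)\le30f(p)$ by Proposition~\ref{prop:lower}. Let $q$ be the point, possibly $p$ itself, whose selection removed $p$. We have $f(p)\le f(q)$ and $\|p-q\|\le\rho f(q)$. So $\|x-q\|\le(30\eps+\rho)f(q)<\frac65\rho f(q)$.
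\end{proof}

\subsection{Linear-size lean set}
\label{sec:linear}

The \emph{reduced lean set} $\widehat L\subseteq L$ of~\cite{DDW} keeps, for each $p\in P$ that lies in a good pair, only the midpoint of a shortest such pair. Suppose that $f$ is replaced by $d(\cdot,\widehat L)$. Proposition~\ref{prop:lower} still holds because $f$ can only grow, and Proposition~\ref{prop:cover} follows as before. In the proof of Proposition~\ref{prop:upper}, the point $p$ is within $1+\eps$ of $x$ and lies in a good pair of length at most $2+2\eps$. So $\widehat L$ has a point within $2+2\eps$ of $x$, and that proposition holds with the conclusion $f(x)\le3\,\dX(x)$.

\section{Homology inference}
\label{sec:homology}

The next two subsections make no use of smoothness. In them, $\X\subset\R^k$ is any nonempty compact set, $L\subset\R^k$ is any finite set, and $f=d(\cdot,L)$. We write $\homo_i$ for singular homology with any fixed coefficients. For the complexes below it agrees with simplicial homology.

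\subsection{A scaled offset and its retraction}

We work in the open set
\[
U=\{x\in\R^k:\ \dX(x)<\tfrac27f(x)\},
\]
which is all of $\R^k$ if $L$ is empty.

\begin{definition}
The set $U$ is \emph{acute} if $\ip{a-x}{b-x}>\frac3{10}\dX(x)^2$ for all $x\in U\setminus\X$ and all $a,b\in\Pi(x)$.
\end{definition}

\begin{proposition}
\label{prop:retract}
If $U$ is acute, there is a continuous map $r:U\to\X$ with $\|r(x)-x\|\le\frac72\dX(x)$ for all $x\in U$. In particular, $r$ fixes $U\cap\X$ pointwise.
\end{proposition}

\begin{proof}
For $z\in U\setminus\X$, let $v_z$ be the unit vector pointing from $z$ to one of its closest points. By acuteness, the vector $v=v_z$ satisfies
\begin{equation}
\ip{v}{a-x}>\tfrac3{10}\dX(x)\qquad\text{for all }a\in\Pi(x)
\label{eq:inward}
\end{equation}
at $x=z$. It then satisfies \eqref{eq:inward} at all $x$ near $z$, because $\X$ is compact and $a_n\in\Pi(x_n)$, $x_n\to z$, $a_n\to a$ imply $a\in\Pi(z)$. Condition \eqref{eq:inward} is convex in $v$. A partition of unity therefore combines the vectors $v_z$ into a continuous field $v(x)$ on $U\setminus\X$ that satisfies \eqref{eq:inward} and $\|v(x)\|\le1$.

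Define $g(x)=x+\frac1{35}\dX(x)v(x)$ on $U\setminus\X$, and $g(x)=x$ on $U\cap\X$. This map is continuous on $U$. For $a\in\Pi(x)$, expanding the square and using \eqref{eq:inward} gives
\[
\|g(x)-a\|^2\le\Bigl(1-\frac{2}{35}\cdot\frac3{10}+\frac1{35^2}\Bigr)\dX(x)^2=\Bigl(1-\frac4{245}\Bigr)\dX(x)^2 .
\]
Thus
\begin{equation}
\dX(g(x))\le\bigl(1-\tfrac2{245}\bigr)\dX(x)\qquad\text{and}\qquad\|g(x)-x\|\le\tfrac1{35}\dX(x).
\label{eq:step}
\end{equation}
In one step, $\dX$ drops by at least $\frac2{245}\dX(x)$, while $\frac27f$ drops by at most $\frac27\cdot\frac1{35}\dX(x)=\frac2{245}\dX(x)$. So $g(U)\subseteq U$, and we may iterate $g$. By \eqref{eq:step},
\[
\|g^{n+1}(x)-g^n(x)\|\le\tfrac1{35}\bigl(1-\tfrac2{245}\bigr)^n\dX(x),
\]
and these bounds sum to $\frac72\dX(x)$. The iterates $g^n$ therefore converge locally uniformly to a continuous map $r$ with the stated displacement. Its values lie in $\X$ because $\dX(g^n(x))\to0$.
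\end{proof}

\subsection{Two homotopies and inference}

For a finite set $Q\subset\X$, let $R^\alpha(Q)$ be the complex whose simplices are the subsets of $Q$ in which every pair satisfies $\|p-q\|\le\alpha(f(p)+f(q))$. We realize these complexes in $\R^Q$ by barycentric coordinates.

\begin{theorem}
\label{thm:general}
Suppose that $L\neq\emptyset$, that $U$ is acute, and that $0<\rho<\frac1{108}$. Let $Q\subset\X$ be a finite set such that every $x\in\X$ has a point $q\in Q$ with $\|x-q\|<\frac65\rho f(q)$. Then, for every $i\ge0$, the image of the map $\homo_i(R^{2\rho}(Q))\to\homo_i(R^{12\rho}(Q))$ induced by inclusion is isomorphic to $\homo_i(\X)$.
\end{theorem}

\begin{proof}
Write $\iota:K\to K'$ for the inclusion $R^{2\rho}(Q)\subseteq R^{12\rho}(Q)$. Since $f$ is $1$-Lipschitz, the hypothesis on $Q$ gives $f>0$ on $\X$, so $\X\subseteq U$. For $p\in Q$, let $B_p$ be the closed ball of radius $24\rho f(p)<\frac29f(p)$ around $p$. On this ball $\dX<\frac29f(p)$ and $f>\frac79f(p)$, so $B_p\subseteq U$.

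\medskip\noindent\emph{The maps.}
Let $\lambda:K'\to\R^k$ send each vertex to itself and be affine on each simplex. If $p$ maximizes $f$ among the vertices of a simplex of $K'$, then $B_p$ contains all of these vertices, and hence their convex hull. So $\lambda(K')\subseteq U$. With $r$ from Proposition~\ref{prop:retract}, we can define
\[
\psi=r\circ\lambda:K'\to\X .
\]
For $x\in\X$, put $w_q(x)=\max\{0,\frac65\rho f(q)-\|x-q\|\}$ and $\sigma_x=\{q\in Q:w_q(x)>0\}$. The set $\sigma_x$ is nonempty by hypothesis, and it is a simplex of $K$ by the triangle inequality. Normalizing the weights $w_q(x)$ to barycentric coordinates gives a continuous map
\[
\varphi:\X\to K .
\]

\noindent\emph{First homotopy: $\psi\iota\varphi\simeq\mathrm{id}_\X$.}
Given $x\in\X$, let $p$ maximize $f$ on $\sigma_x$. The ball $B_p$ contains both $x$ and $\sigma_x$, so the segment from $x$ to $\lambda\varphi(x)$ lies in $U$. The homotopy is $(x,t)\mapsto r\bigl((1-t)x+t\lambda\varphi(x)\bigr)$.

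\medskip\noindent\emph{Second homotopy: $\iota\varphi\psi\iota\simeq\iota$.}
Let $y$ be a point in a simplex $\sigma$ of $K$, and put $x=\psi(y)$. It suffices to show that $\tau=\sigma\cup\sigma_x$ is a simplex of $K'$, for then the segment from $y$ to $\varphi(x)$ lies in $K'$.

Let $F$ be the maximum of $f$ on $\tau$. The set $\sigma$ has diameter at most $4\rho F$, so $\lambda(y)$ is within $4\rho F$ of each vertex of $\sigma$. These vertices lie on $\X$, and thus $\|x-\lambda(y)\|\le\frac72\cdot4\rho F=14\rho F$. Each vertex of $\sigma_x$ is within $\frac65\rho F$ of $x$. Altogether,
\[
\operatorname{diam}\tau\le\bigl(4+14+\tfrac65\bigr)\rho F=\tfrac{96}5\rho F\le\tfrac15F .
\]
It follows that $f\ge\frac45F$ on $\tau$. Every pair $p,q\in\tau$ then satisfies $\|p-q\|\le\frac{96}5\rho F\le12\rho(f(p)+f(q))$, as required.

\medskip\noindent\emph{Conclusion.}
Put $j=\iota\varphi:\X\to K'$. The first homotopy gives $\psi_*j_*=\mathrm{id}$, so $j_*$ is injective. The equations $j_*=\iota_*\varphi_*$ and $\iota_*=j_*\psi_*\iota_*$ show that $\iota_*$ and $j_*$ have the same image.
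\end{proof}

\subsection{Computations for topology inference}

We return to the manifold $\X$ and to the constants $\beta$, $c_\beta$, $\rho$ of Section~\ref{sec:sparse}. Given $P$ and $s$, the algorithm {\sc LeanTopo} of~\cite{DDW} performs three steps.
\begin{enumerate}
\item Compute the spaces $\tilde T_p$ and the lean set $L$.
\item Run {\sc Lean} to obtain $Q\subseteq P$.
\item Report the rank of $\homo_i(R^{2\rho}(Q);\mathbb Z_2)\to\homo_i(R^{12\rho}(Q);\mathbb Z_2)$.
\end{enumerate}

\begin{theorem}
\label{thm:main}
There is an absolute constant $\nu_0>0$ with the following property. Let $\X\subset\R^k$ be a smooth compact manifold without boundary, of known dimension $s\ge1$. Let $P\subset\X$ be a finite sample that is $\eps$-dense with respect to $\lfs$, where $\eps\le\nu_0(4/5)^s/s$. Then {\sc LeanTopo} is well defined on $P$ and reports the rank of $\homo_i(\X;\mathbb Z_2)$ for every $i\ge0$. The same holds if the reduced lean set $\widehat L$ is used in place of $L$.
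\end{theorem}

\begin{proof}
The spaces $\tilde T_p$ exist by Lemma~\ref{lem:tangent}. A point $x\in U\setminus\X$ has $f(x)>\frac72\dX(x)$, so $U$ is acute by Proposition~\ref{prop:upper}, or by Section~\ref{sec:linear} in the case of $\widehat L$. If the lean set were empty, Proposition~\ref{prop:retract} would retract $\R^k$ onto $\X$. This is impossible because $\homo_s(\X;\mathbb Z_2)\ne0$. Proposition~\ref{prop:cover} now supplies the remaining hypothesis of Theorem~\ref{thm:general}.
\end{proof}

\section{Discussion}

The proof uses the lean set only through two properties: $U$ is acute, and $Q$ covers $\X$ at the scale $\frac65\rho f$. It gives an isomorphism of groups for arbitrary coefficients, and this isomorphism is induced by the explicit map $j$. We have not tried to optimize $\nu_0$ or the dependence on $s$.

\paragraph*{Extensions.}
Dey, Dong, and Wang ask about noisy samples and about compact sets that are not manifolds. Theorem~\ref{thm:general} already applies to compact sets, provided that $L$ and $Q$ with the two properties above are given. How to compute such sets from a sample without tangent spaces is a question that we do not address, nor do we treat noise.

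\appendix
\section{Estimation of tangent spaces}

Inequality \eqref{eq:federer} says that the manifold stays close to its tangent space. We also need the converse. Estimates of this kind are known~\cite{GW}, and we include a short proof.

\begin{lemma}
\label{lem:converse}
Let $p\in\X$ and $\ell=\lfs(p)$. For every unit vector $u\in T_p$ and $0<t\le\ell/4$, we have $\dX(p+tu)\le4t^2/\ell$.
\end{lemma}

\begin{proof}
The function $\delta(t)=\dX(p+tu)$ is Lipschitz, and $\delta(t)/t\to0$ as $t\to0$ because $u$ is tangent. Consider a value of $t$ at which $\delta$ is differentiable and positive. Take $y\in\Pi(p+tu)$ and let $n=(p+tu-y)/\delta(t)\in N_y$. The function $t'\mapsto\|p+t'u-y\|$ is at least $\delta$ and equals it at $t$, so $\delta'(t)=\ip un$. Also $\|y-p\|\le2t$, and hence $\lfs(y)\ge\ell/2$. Applying \eqref{eq:federer} at $y$,
\[
t\delta'(t)-\delta(t)=\ip{y-p}{n}\le4t^2/\ell .
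\]
At a point of differentiability with $\delta(t)=0$, the left side vanishes. Thus $(\delta/t)'\le4/\ell$ almost everywhere, and integration gives the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tangent}]
Let $\ell=\lfs(p)$. We first bound the edges $pp_i$ using a test point, as in~\cite[Appendix~B]{DDW}. Suppose that $p_1,\dots,p_{i-1}$ have been chosen, where $i\le s$. By counting dimensions, there is a unit vector $u\in T_p$ orthogonal to $p_1-p,\dots,p_{i-1}-p$. Put $t=4\eps\ell$ and take $y\in\Pi(p+tu)$. Then $\|y-p-tu\|\le64\eps^2\ell$ by Lemma~\ref{lem:converse}, and $\lfs(y)\le(1+8\eps)\ell$. So the sample point $p'$ closest to $y$ satisfies
\[
\|p'-p-tu\|\le(\eps+72\eps^2)\ell\le t/2 .
\]
The vector $p'-p$ is therefore nonzero, has length at most $6\eps\ell$, and makes an angle of at most $\frac\pi6<\beta$ with $u$. This makes $p'$ a candidate for $p_i$. Hence $p_i$ exists and $\|p_i-p\|\le6\eps\ell$. By \eqref{eq:federer}, the unit vector $u_i$ along $p_i-p$ is within $3\eps$ of $T_p$.

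Each $u_i$ is at distance at least $\cos\beta>\frac45$ from the span of its predecessors. So $u_1,\dots,u_s$ span a parallelotope of volume at least $(4/5)^s$. Let $w=\sum c_iu_i$ be a unit vector of $\tilde T_p$. Replacing $u_i$ by $w$ multiplies the volume by $|c_i|$, and the new volume is at most $1$. Thus $|c_i|\le(5/4)^s$ and $d(w,T_p)\le3s(5/4)^s\eps=3\nu$. This proves $\angle(\tilde T_p,T_p)=O(\nu)$.

It remains to compare $T_p$ with $T_a$. Note that $\ell/2\le\lfs(a)\le2\ell$. Given a unit vector $u\in T_p$, take $y\in\Pi(p+\eps\ell u)$. By Lemma~\ref{lem:converse},
\[
\eps\ell u=(y-a)-(p-a)+O(\eps^2\ell).
\]
The vectors $y-a$ and $p-a$ have length $O(\eps\ell)$, so both are within $O(\eps^2\ell)$ of $T_a$, by \eqref{eq:federer} at $a$. Dividing by $\eps\ell$ gives $d(u,T_a)=O(\eps)$. Hence $\angle(T_p,T_a)=O(\eps)$, and the lemma follows.
\end{proof}

\end{document}
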